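# The Computational Complexity of the Mahalanobis Depth-Based Theil-Sen Estimators in Multiple Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Theil-Sen estimator of $p\ge 2$ regression parameters is a multivariate median of the $\binom nm$ least squares fits to subsets of $m$ observations. We ask whether it can be computed without listing these fits. For designs in general position, $m=p$ and the affine equivariant scatter matrices $(X_J^\top X_J)^{-1}$, we compute it in an expected $np^2\log^{O(1)}(n/\epsilon)$ arithmetic operations, where $\epsilon$ is the error in the fitted values relative to the least squares residual. Up to logarithmic factors, this is the cost of one least squares fit by QR factorization. The result extends, with a factor depending on a condition number, to every affine equivariant scatter matrix that depends only on the unordered covariates of the subset. Neighboring estimators are intractable when $p$ is part of the input. For $m=p$, the spatial depth-based estimator is #P-hard to approximate even within half of its own norm. When $m-p$ is any fixed positive integer, both estimators are NP-hard to compute to high accuracy.

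*AMS 2020 subject classification:* primary 62G05, 62J05; secondary 68Q17, 90C25.

*Key words:* Affine equivariance, cutting plane method, elemental subset, Mahalanobis distance, NP-hardness, spatial median.

## 1 Introduction

The slope estimator of Theil (1950) and Sen (1968) is the median of $\binom n2$ pairwise slopes, yet it can be found in $O(n\log n)$ steps (Cole, Salowe, Steiger and Szemerédi, 1989). Zhou and Serfling (2008) and Wang, Dang, Peng and Zhang (2009) carried the estimator over to multiple regression by taking the spatial median of the fits to small subsets. Li, Peng and Tan (2009) obtained affine equivariance by measuring the distance to each fit with a scatter matrix computed from its own subset. For subsets of size $p$ and the scatter matrices $(X_J^\top X_J)^{-1}$, they gave a lower bound on the normal efficiency which tends to one with $p$. They also remarked that these multivariate Theil-Sen estimators (MTSE's) are far harder to compute than the least squares estimator (LSE).

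The available algorithms bear out that remark. The coordinatewise median of the fits takes expected time $O(n^{p-1}\log n)$ for fixed $p$ (Mount and Netanyahu, 1994). The spatial median can be found in time nearly linear in the number of points (Cohen, Lee, Miller, Pachocki and Sidford, 2016), but there are more than $10^{41}$ fits when $n=1000$ and $p=20$. In practice one samples subsets at random, as is usual in robust regression (see Christidis and Salibian-Barrera, 2026), and the answer then carries a Monte Carlo error. Several affine equivariant robust estimators are NP-hard (Bernholt, 2005), so one would expect the scatter matrices to make matters worse.

In this article we ask what the scatter matrices really do to the cost, and find that they make the problem easier. For a design in general position, the estimator whose efficiency Li, Peng and Tan studied can be computed at nearly the cost of least squares, with logarithmic dependence on the accuracy. All $\binom np$ subsets are accounted for, and no probabilistic assumption is made on the data. We know of no earlier algorithm for an MTSE that is polynomial in $n$, $p$ and the number of correct digits.

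We also show that the features of this estimator are needed. The problem becomes NP-hard or #P-hard if the scatter matrices are replaced by the identity, if a single observation is added to each subset, or if singular subsets occur and are discarded. Under the exponential time hypothesis, the exponent of the running time must then grow linearly with $p$.

The algorithm rests on two facts. The gradient of the loss is approximated by a short sum of elementary symmetric polynomials, and the loss is strongly convex with a modulus that does not depend on the data. The tools are known: exponential sums for negative powers (Beylkin and Monzón, 2010), recursions for elementary symmetric polynomials (as in Chen, Dempster and Liu, 1994), and cutting plane methods. In the hardness proofs we put the design on a moment curve, so that singularity becomes a condition on sums. This device is due to Khachiyan (1995) and Erickson (1999). The closest hardness results are those on selection among subset sums by Johnson and Kashdan (1978) and Haase and Kiefer (2016).

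Section 2 defines the estimators and studies uniqueness and conditioning. Section 3 gives the algorithmic result and Section 4 the hardness results. The proofs are collected in Section 5.

## 2 The Estimators and Existence, Uniqueness and Conditioning

In this section we reduce the affine equivariant MTSE's with $m=p$ to a one-parameter family and show that their losses are well conditioned.

**The Estimators.** The data are a response vector $Y\in\mathbb R^n$ and an $n\times p$ design $X$ of rank $p$ with rows $x_j^\top$, where $n>p\ge2$. For an $m$-subset $J$ such that $X_J$ has rank $p$, let $b_{(J)}=(X_J^\top X_J)^{-1}X_J^\top Y_J$. An MTSE $\hat\beta_n$ is a minimizer of

$$
\Psi_n(b)=\binom nm^{-1}\sum_{J:\ \operatorname{rank}X_J=p}\big\|\Sigma_{(J)}^{-1/2}(b-b_{(J)})\big\|,\qquad b\in\mathbb R^p. \tag{1}
$$

Up to an additive constant this is the loss of Li, Peng and Tan (2009). We call the estimator *spatial* if $\Sigma_{(J)}=I_p$, and *Mahalanobis* if $\Sigma_{(J)}=(X_J^\top X_J)^{-1}$.

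**Assumption 1.** *The design is in general position: any $p$ rows are linearly independent.*

This holds almost surely if the covariates other than the intercept are drawn independently from a density.

**Assumption 2.** *We have $m=p$ and $\Sigma_{(J)}=\Sigma(X_J)$, where $\Sigma$ takes positive definite values and $\Sigma(\Pi ZG)=G^{-1}\Sigma(Z)G^{-\top}$ for all invertible $Z,G$ and all permutation matrices $\Pi$.*

That is, the scatter matrix is affine equivariant and ignores the order of the observations. Assumption 2 gives $\Sigma(Z)^{-1}=Z^\top CZ$ with $C=\Sigma(I_p)^{-1}$. Taking $Z=I_p$ and $G=\Pi^{-1}$ shows that $C$ commutes with all permutations. Up to a positive factor, therefore, $C=I_p+c\mathbf 1\mathbf 1^\top$ with $c>-1/p$. The Mahalanobis estimator has $c=0$. Put

$$
Q(z)=\|z\|^2+c\Big(\sum_{j=1}^p z_j\Big)^2,\qquad \kappa=\max\{1+cp,\ (1+cp)^{-1}\},
$$

so that $\kappa^{-1}\|z\|^2\le Q(z)\le\kappa\|z\|^2$. Since $X_Jb_{(J)}=Y_J$, under Assumptions 1 and 2 we have

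$$
\Psi_n(b)=\binom np^{-1}\sum_{|J|=p}Q(Y_J-X_Jb)^{1/2}. \tag{2}
$$

The right side of (2) makes sense for every design.

**Existence, Uniqueness and Conditioning.** Let $\hat\beta_{LS}$ be the LSE and $e=Y-X\hat\beta_{LS}$. If $e=0$, the LSE is the unique minimizer of (2). Otherwise, factor $X=UT$ with $U^\top U=I_p$ and $T$ invertible, and substitute

$$
b=\hat\beta_{LS}+\|e\|T^{-1}u,\qquad r(u)=e/\|e\|-Uu .
$$

Then (2) equals $\|e\|f_0(u)$, where

$$
f_\delta(u)=\binom np^{-1}\sum_{|J|=p}\big\{Q(r_J(u))+\delta^2\big\}^{1/2},\qquad 0\le\delta\le1. \tag{3}
$$

**Theorem 1.** *Suppose $e\neq0$, and let $A=\kappa n$. Each $f_\delta$ has a unique minimizer $u_\delta$, and $\|u_\delta\|\le A$. On the cube $[-2A,2A]^p$, the function $f_\delta$ is strongly convex with modulus $\mu=A^{-9}$.*

Thus (2) has exactly one minimizer for every data set of rank $p$. The modulus involves neither the leverages nor the responses.

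**The Computational Problem.** Given the data and $\epsilon\in(0,1)$, we seek $b$ such that

$$
\|X(b-\hat\beta_n)\|\le\epsilon\|e\| \tag{4}
$$

for a minimizer $\hat\beta_n$. This criterion is regression, scale and affine invariant. It concerns the estimator itself, not merely the value of the loss.

## 3 Fast Computation

In this section we state the algorithmic result. An *operation* is an arithmetic operation, a comparison or an evaluation of an elementary function on real numbers.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\ell=\log(\kappa n/\epsilon)$.*

*(i) A randomized algorithm returns a vector $b$ that always satisfies (4), using an expected number of operations*

$$
O(\kappa^{1/2}np^2\ell^4)+p^3\ell^{O(1)}.
$$

*A deterministic algorithm does the same with $p^4$ in place of $p^3$.*

*(ii) If the data and $c$ are rational, such a $b$ can be found in a number of bit operations polynomial in the input length, $\kappa$ and $\log(1/\epsilon)$.*

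*Without Assumption 1, both statements hold for the minimizer of (2).*

For the Mahalanobis estimator $\kappa=1$, so the cost in (i) is $np^2\log^{O(1)}(n/\epsilon)$.

The idea is easiest to see when $c=0$. Let $r=Y-Xb$ and suppose no $r_J$ vanishes. The estimating equation is $\sum_iW_ir_ix_i=0$, with weights $W_i=\sum_{J\ni i}\|r_J\|^{-1}$. Writing $E_{p-1}$ for the elementary symmetric polynomial of degree $p-1$, we have

$$
W_i=\frac1{\sqrt\pi}\int_0^\infty e^{-tr_i^2}\,E_{p-1}\big(e^{-tr_j^2}:j\ne i\big)\,\frac{dt}{\sqrt t}. \tag{5}
$$

At a given $t$, all $n$ integrands can be found in $O(np)$ operations. After the smoothing in (3), a polylogarithmic number of values of $t$ suffices.

**Remark 1.** *By (5), a step of Weiszfeld's iteration over all $\binom np$ subsets is one weighted least squares fit with cheaply computed weights. We claim no rate for that iteration. However, Theorem 1 gives*

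$$
\|u-u_0\|\le\mu^{-1}\|\nabla f_\delta(u)\|+(2\delta/\mu)^{1/2}
$$

*for $u$ in the cube and $\delta>0$. One gradient evaluation therefore bounds the error of a candidate found by any method.*

## 4 Hardness Consideration

In this section the data are rational and $p$ is part of the input unless stated otherwise. Hardness is under polynomial time Turing reductions. Running time is measured in $L$, the input length plus $\log(1/\epsilon)$.

An instance of *$q$-SUM* consists of $q$ lists of integers. A *solution* is a choice of one entry from each list with sum zero. With $q$ part of the input the problem contains SUBSET SUM, so deciding it is NP-hard and counting its solutions is #P-hard (Simon, 1977). Under the exponential time hypothesis (ETH), instances with $M$ entries of $O(q\log M)$ bits cannot be decided in time $M^{o(q)}$ (Pătraşcu and Williams, 2010).

**Theorem 3.** *Consider the spatial estimator under Assumption 1.*

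*(i) Let $m=p$. It is #P-hard to find $b$ satisfying (4), and also to find $b$ with $\|b-\hat\beta_n\|\le\|\hat\beta_n\|/2$, even if the model has an intercept. For each fixed odd $p\geq3$, $p$-SUM with $M$ entries of $O(\log M)$ bits reduces in nearly linear time to one instance of either problem, with $n=O(M)$ and numbers of $O(\log M)$ bits.*

*(ii) For each fixed $k\ge1$ and $m=p+k$, it is NP-hard to find $b$ satisfying (4).*

**Theorem 4.** *For the Mahalanobis estimator, it is NP-hard to find $b$ satisfying (4) in each of the following cases:*

*(i) $m=p+k$ for a fixed $k\ge1$, under Assumption 1;*

*(ii) $m=p$ without Assumption 1, singular subsets being discarded as in (1).*

Every reduction in the proofs has polynomial size and takes $p=q+O(1)$. So under ETH none of these problems can be solved in time $L^{o(p)}$. Already for $p=3$, the spatial estimator is as hard as 3-SUM, whereas the Mahalanobis estimator takes nearly linear time for every fixed $p$. Table 1 summarizes the results under Assumption 1.

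**Table 1**

| | $m=p$ | $m=p+k$, $k\ge1$ fixed |
|---|---|---|
| Mahalanobis | $np^2\log^{O(1)}(n/\epsilon)$ operations | NP-hard |
| Spatial | #P-hard | NP-hard |

**Remark 2.** *These are worst case results about the minimizer. They do not preclude nearly minimizing the loss by sampling. The reductions for Theorems 3(ii) and 4 use exponentially small $\epsilon$ and designs without an intercept, and we leave open whether those problems are hard at coarse accuracy. The difference-based estimators of Li, Peng and Tan are not treated here.*

## 5 Proofs

We treat the algorithm first and the reductions afterwards.

**Proof of Theorem 1.** Write $r=r(u)$, so that $\|r\|^2=1+\|u\|^2$. The average of $\|r_J\|^2$ over $J$ is $(p/n)\|r\|^2$, and $\|r_J\|\ge\|r_J\|^2/\|r\|$. Hence

$$
f_\delta(u)\ge\kappa^{-1/2}(p/n)\|r\|,\qquad f_\delta(0)\le(2\kappa)^{1/2}.
$$

So minimizers exist and have norm at most $\sqrt2\kappa n/p\le A$.

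Let $\delta>0$ and $h=Uv$. The second derivative of $f_\delta$ in direction $v$ is the average over $J$ of

$$
\frac{Q(h_J)\{Q(r_J)+\delta^2\}-(r_J^\top Ch_J)^2}{\{Q(r_J)+\delta^2\}^{3/2}}. \tag{6}
$$

The numerator is at least the Gram determinant of $r_J,h_J$ with respect to $C$. Since $C\succeq\kappa^{-1}I_p$, it is at least $\kappa^{-2}\sum_{i<j,\ i,j\in J}(r_ih_j-r_jh_i)^2$. A given pair lies in a fraction $p(p-1)/\{n(n-1)\}\ge2n^{-2}$ of the subsets. By Lagrange's identity and $U^\top e=0$,

$$
\sum_{1\le i<j\le n}(r_ih_j-r_jh_i)^2=(1+\|u\|^2)\|v\|^2-(u^\top v)^2\ge\|v\|^2.
$$

On the cube, $Q(r_J)+\delta^2\le\kappa(1+4A^2n)+1\le5A^3$. As $A\ge3$, the average of (6) is at least

$$
2A^{-2}(5A^3)^{-3/2}\|v\|^2\ge A^{-9}\|v\|^2 .
$$

Strong convexity passes to the limit $\delta=0$, and uniqueness follows. □

The next lemma approximates the kernel by a sum of products. The number of terms does not depend on $p$.

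**Lemma 1.** *Let $\Lambda\ge1$ and $0<\delta\le1$. There are $O(\kappa^{1/2}\Lambda^3)$ explicit triples $(\omega_\nu,t_\nu,s_\nu)$, with $s_\nu$ real or purely imaginary, such that uniformly in $z\in\mathbb R^p$,*

$$
\{Q(z)+\delta^2\}^{-1/2}=\sum_\nu\omega_\nu\prod_{j=1}^pe^{-t_\nu z_j^2+s_\nu z_j}+O\big((\delta^{-2}+\kappa^{1/2})e^{-\Lambda/2}\big).
$$

**Proof.** For $x\ge\delta^2$ let $\varphi(s)=\pi^{-1/2}\exp(s/2-xe^s)$. Its integral is $x^{-1/2}$. Its Fourier transform at $\xi$ has modulus

$$
(\pi x)^{-1/2}|\Gamma(\tfrac12+i\xi)|=(x\cosh\pi\xi)^{-1/2}.
$$

By Poisson summation, $\Lambda^{-1}\sum_{l\in\mathbb Z}\varphi(l/\Lambda)=x^{-1/2}+O(\delta^{-1}e^{-\Lambda})$. Since $\varphi(s)\le\min(e^{s/2},\delta^{-2}e^{-s/2})$, truncation gives

$$
x^{-1/2}=\sum_{|l|\le\Lambda^2}\alpha_le^{-t_lx}+O(\delta^{-2}e^{-\Lambda/2}), \tag{7}
$$

where $t_l=e^{l/\Lambda}$, $\alpha_l=\Lambda^{-1}(t_l/\pi)^{1/2}$ and $\sum\alpha_l=O(e^{\Lambda/2})$. We take $x=Q(z)+\delta^2$. If $c=0$, this proves the lemma.

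Suppose $c\ne0$. Fix $t>0$, and put $\tau=t\|z\|^2$ and $\vartheta=(-2tc)^{1/2}\sum_jz_j$, so that $e^{-tQ(z)}=e^{-\tau+\vartheta^2/2}$. Let $\phi$ be the standard normal density. For $h>0$, Poisson summation gives

$$
h\sum_{g\in h\mathbb Z}\phi(g)e^{-\tau+g\vartheta}=\sum_{y\in(2\pi/h)\mathbb Z}e^{-\tau+(\vartheta+iy)^2/2}. \tag{8}
$$

Each term on the left has the required product form, with $s=(-2tc)^{1/2}g$. The term $y=0$ on the right is $e^{-tQ(z)}$.

If $c<0$, then $\vartheta$ is real and $\vartheta^2/2\le(1-\kappa^{-1})\tau$. So $\phi(g)e^{-\tau+g\vartheta}\le e^{-g^2/(2\kappa)}$, and the term on the right has modulus at most $e^{-y^2/2}$. We take $h=\Lambda^{-1/2}$ and keep $|g|\le2(\kappa\Lambda)^{1/2}$.

If $c>0$, then $\vartheta=i\xi$ with $\xi^2/2\le(\kappa-1)\tau$. So $|\phi(g)e^{-\tau+g\vartheta}|\le e^{-g^2/2}$, and the term on the right is at most

$$
\exp\Big\{-\frac{\xi^2}{2(\kappa-1)}-\frac{(\xi+y)^2}2\Big\}\le e^{-y^2/(2\kappa)}.
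$$

We take $h=(\kappa\Lambda)^{-1/2}$ and keep $|g|\le2\Lambda^{1/2}$.

In both cases $O(\kappa^{1/2}\Lambda)$ terms approximate $e^{-tQ(z)}$ with error $O(\kappa^{1/2}e^{-\Lambda})$. Substituting into (7) completes the proof. □

**Lemma 2.** *Let $u$ lie in the cube and $0<\delta,\gamma<1$. A vector $\tilde g$ with $\|\tilde g-\nabla f_\delta(u)\|\le\gamma$ can be found in $O(\kappa^{1/2}np\log^3(A/(\delta\gamma)))$ operations.*

**Proof.** We have $\nabla f_\delta(u)=-U^\top g$, where

$$
g_i=\binom np^{-1}\sum_{J\ni i}\Big(r_i+c\sum_{j\in J}r_j\Big)\{Q(r_J)+\delta^2\}^{-1/2}.
$$

The first factor of the summand is a coordinate of $Cr_J$, so its modulus is at most $\kappa\|r\|\le A^{O(1)}$. Replace the second factor by the real part of the sum in Lemma 1, with $\Lambda$ a large constant times $\log(A/(\delta\gamma))$. This changes $g$ by at most $\gamma$ in norm.

Fix one term of that sum and put $z_j=\exp(-t_\nu r_j^2+s_\nu r_j)$. For each $i$ we need

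$$
\sum_{J\ni i}\prod_{j\in J}z_j\qquad\text{and}\qquad\sum_{J\ni i}\Big(\sum_{j\in J}r_j\Big)\prod_{j\in J}z_j .
$$

These are the coefficients of $\xi^p$ and $\xi^p\tau$ in the polynomial

$$
\xi z_i(1+\tau r_i)\prod_{j<i}\{1+\xi z_j(1+\tau r_j)\}\prod_{j>i}\{1+\xi z_j(1+\tau r_j)\}.
$$

Modulo $\xi^{p+1}$ and $\tau^2$, each prefix or suffix product is obtained from its predecessor in $O(p)$ operations. The two coefficients then take $O(p)$ operations for each $i$. So one term costs $O(np)$, as do the multiplications by $U$ and $U^\top$. □

**Proof of Theorem 2.** We use the following published results. Let $\mathcal B\subset[-R,R]^p$ be an unknown ball of known radius $\varrho$, and put $\ell'=\log(2pR/\varrho)$. Suppose that a routine, given $u$, either halts or returns $g$ with $g^\top(u-z)>0$ for all $z\in\mathcal B$. The cutting plane method of Lee, Sidford and Wong (2015) makes it halt after an expected $O(p\ell')$ calls and $p^3\ell'^{O(1)}$ further operations. The method of Vaidya (1996) does so deterministically, with $p^4\ell'^{O(1)}$ further operations. The ellipsoid method does so with polynomially many calls and bit operations (Grötschel, Lovász and Schrijver, 1988, Chapter 3).

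Compute $U$, $T$ and $e$ in $O(np^2)$ operations. We may assume $e\ne0$. Criterion (4) then reads $\|u-u_0\|\le\epsilon$. Put

$$
\delta=\frac{\mu\epsilon^2}8,\qquad\omega=\frac\delta\kappa\Big(\frac{\mu\epsilon}8\Big)^2,\qquad\gamma=\frac\omega{12A^2},\qquad\varrho=\frac\omega{8A}.
$$

Since $0\le f_\delta-f_0\le\delta$, Theorem 1 gives $\mu\|u_\delta-u_0\|^2/2\le\delta$. Thus $\|u_\delta-u_0\|\le\epsilon/2$.

Let $\mathcal B$ be the ball of radius $\varrho$ about $u_\delta$, and let $R=2A$. If $u$ is outside the cube, the routine returns the normal of a separating facet. Otherwise it computes $\tilde g$ by Lemma 2. It halts if $\|\tilde g\|\le\mu\epsilon/4$, and returns $\tilde g$ if not.

If it halts, then $\|\nabla f_\delta(u)\|\le3\mu\epsilon/8$. Strong convexity gives $\|u-u_\delta\|\le3\epsilon/8$, so $\|u-u_0\|\le7\epsilon/8$.

If it returns $\tilde g$, then $\|\nabla f_\delta(u)\|\ge\mu\epsilon/8$. By (6), the convex function $f_\delta$ has Hessian at most $(\kappa/\delta)I_p$ everywhere. Therefore

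$$
\nabla f_\delta(u)^\top(u-u_\delta)\ge(\delta/\kappa)\|\nabla f_\delta(u)\|^2\ge\omega .
$$

Also $\|u-u_\delta\|\le3A^2$ and $\|\tilde g\|\le\kappa^{1/2}+1\le2A$. For $z\in\mathcal B$ it follows that

$$
\tilde g^\top(u-z)\ge\omega-3A^2\gamma-2A\varrho=\omega/2>0 .
$$

So the routine is admissible. Both $\ell'$ and $\log(A/(\delta\gamma))$ are $O(\ell)$, which proves (i).

For (ii), the LSE and $e$ are rational, and $U$, $T^{-1}$ and $e/\|e\|$ can be approximated to any polynomial number of bits. In Lemma 2 we have $t_\nu\le e^\Lambda$ and $|z_j|\le e^{2\kappa\Lambda/p}$. So every intermediate quantity, and the amplification of every rounding error, is bounded by the exponential of a polynomial in $n$, $\kappa$ and $\ell$. Polynomially many bits therefore give $\tilde g$ to accuracy $\gamma$. We use the ellipsoid method, and the remaining $\epsilon/8$ absorbs the final rounding. Assumption 1 was used only to identify (1) with (2). □

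We now prepare the reductions. Let $s$ be the length of a $q$-SUM instance, with $q\ge2$. A positive number is *moderate* if it and its inverse are at most $2^{s^{O(1)}}$. The symbol $O^*(\cdot)$ denotes a bound with a moderate constant that does not depend on the small parameters $w,\zeta,\eta,\gamma$ below. Such constants come from Cramer's rule and Hadamard's inequality, and bounds for them can be computed from $s$.

**Lemma 3.** *Given a $q$-SUM instance with entries $a_i$, one can compute nonzero integers $D_i$ with the following property. Consider $q$ terms $\pm D_i$, and suppose that $q$ is odd or that all signs are positive. Their sum is zero if and only if the signs all agree and the indices form a solution. Entries that differ in list or in value have different $D_i$.*

**Proof.** Let $\bar a=\max|a_i|$. Put $v_l=(2q+1)^l$ for $l<q$ and $v_q=-\sum_{l<q}v_l$. For an entry of list $l$, let $D_i=(q\bar a+1)v_l+a_i$.

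Let $n_l$ be the signed number of terms from list $l$. The sum vanishes if and only if both $\sum\pm a_i=0$ and $\sum_{l<q}(n_l-n_q)v_l=0$. Since $|n_l-n_q|\le q$, the second condition says that all $n_l$ are equal. Their common value cannot be zero if $q$ is odd or all signs are positive. Since $\sum|n_l|\le q$, it is $\pm1$. The remaining claims are immediate. □

**Lemma 4.** *Consider $B$ points of $\mathbb R^p$ within distance $\nu$ of a coordinate axis. If more than half of them have that coordinate at least $g$, then every spatial median has that coordinate at least $g-B\nu$. The same holds with the inequalities reversed and $g+B\nu$ in place of $g-B\nu$.*

**Proof.** Let $\psi(t)$ be the sum of the distances from $t$ to the axial coordinates of the points. It has slope at most $-1$ on $(-\infty,g)$. At a point with axial coordinate $t<g$, the spatial loss is at least $\psi(t)\ge\psi(g)+g-t$. At the point $g$ of the axis it is at most $\psi(g)+B\nu$. □

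**Proof of Theorem 3(i).** Let $p\ge3$ be odd. Take two $p$-SUM instances with $Z^+\ne Z^-$ solutions. We show that the estimator reveals which number is larger.

First merge the instances list by list. Before merging, add a large integer $K$ to the entries in the first $p-1$ lists of the second instance, and subtract $(p-1)K$ from those in its last list. If $K$ exceeds $p$ times the largest modulus of an entry, every solution of the merged instance comes wholly from one of the two.

Number the entries $1,\dots,M$ and apply Lemma 3. Put $o_i=i$ for entries of the first $p-1$ lists. For entries of the last list put $o_i=\pm(pM+i)$, with the plus sign for the first instance. Define $n=2M$ integer nodes

$$
\theta_{i,\sigma}=\sigma GD_i+o_i,\qquad\sigma=\pm1,\qquad G=2p(p+1)M.
$$

They are distinct, because the $o_i$ are distinct and smaller than $G/2$ in modulus, and $D_i\ne0$.

Let $S_J$ be the sum of the nodes in a $p$-subset $J$. If $\sum_J\sigma D_i\ne0$, then $S_J$ has the sign of this sum, and reversing every $\sigma$ reverses that sign. The other subsets correspond two-to-one to solutions. For them $S_J=\sum_Jo_i$, which is positive for the first instance and negative for the second. Hence $S_J$ is never zero, and

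$$
\#\{J:S_J>0\}-\#\{J:S_J<0\}=2(Z^+-Z^-). \tag{9}
$$

For a small $\zeta>0$, each node $\theta$ gives the observation

$$
x=(1,t,\dots,t^{p-2},t^p)^\top,\qquad y=\zeta t^{p-1},\qquad t=\zeta\theta .
$$

A null vector of $X_J$ would be a multiple of the polynomial $\prod_{\theta\in J}(t-\zeta\theta)$ with no term in $t^{p-1}$. Since $S_J\ne0$, Assumption 1 holds. Moreover $b_{(J)}$ consists of the coefficients of $S_J^{-1}\prod_{\theta\in J}(t-\zeta\theta)$ other than that of $t^{p-1}$. Its last coordinate is $1/S_J$. The remaining coordinates have norm at most $\nu=\zeta^2(1+\bar\theta)^p$, where $\bar\theta=\max|\theta|$.

Put $g=1/(p\bar\theta)$, so that $|1/S_J|\ge g$. Choose $\zeta$ with $\binom np\nu\le g/4$. By (9) and Lemma 4, the last coordinate of $\hat\beta_n$ has the sign of $Z^+-Z^-$ and modulus at least $3g/4$. The remaining coordinates have norm at most $g/4$, since $\hat\beta_n$ lies in the convex hull of the fits. So any $b$ with $\|b-\hat\beta_n\|\le\|\hat\beta_n\|/2$ has a last coordinate of the same sign. Criterion (4) implies this bound for an $\epsilon$ with polynomially many bits, and with $O(\log M)$ bits in the setting of fixed $p$.

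To decide a $p$-SUM instance, duplicate the entries of its last list and compare it with the instance whose lists are all $\{0\}$. This gives the claim for fixed $p$.

To count the solutions of a SUBSET SUM instance with $d$ items, write it as a $q$-SUM instance and double its number of solutions in the same way. For odd $j\le2^{d+2}$, form a second instance from two copies of each list $\{0,2^l\}$, $0\le l\le d+1$, and the list $\{1-j\}$. It has exactly $j$ solutions. Pad both instances with lists $\{0\}$ to a common odd number of lists. Bisection on $j$ gives the count. □

**A Common Design.** The remaining proofs share a construction. Take a $q$-SUM instance without repeated entries in any list, and let $p=q+1$ and $m=p+k$. Let $\theta_1,\dots,\theta_M$ be the integers $D_i$ of Lemma 3, together with padding integers larger than $\sum|D_i|$. Pad so that $n=M+k+1$ exceeds $4m$ and $n+1$ is a power of two. Let $\theta_{M+1},\dots,\theta_{M+k}$ be further distinct integers. The $(p-1)$-subsets $I\subset\{1,\dots,M\}$ with $S_I=\sum_I\theta_j=0$ correspond exactly to the solutions.

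With $x(t)=(1,t,\dots,t^{p-1})^\top$ and $0<w<1$, the rows are

$$
x_j=x(\theta_j)\quad(1\le j\le M),\qquad x_j=w\,x(\theta_j)\quad(M<j\le M+k),\qquad x_0=\lambda a_\eta,
$$

where $\lambda>0$ and $a_\eta=(0,\dots,0,1,\eta)^\top$. We call the first group *regular* and the second *light*.

For a $(p-1)$-subset $I$ of the nodes, let $\pi_I$ be the coefficient vector of $\prod_I(t-\theta_j)$. It spans the orthogonal complement of the rows in $I$, and

$$
a_\eta^\top\pi_I=\eta-S_I. \tag{10}
$$

So Assumption 1 holds when $0<|\eta|\le1/2$.

**Proof of Theorem 4.** *(i)* Give row $0$ the response $1$ and all other rows the response $0$. Let $\mathcal L=\binom nm\Psi_n$, and write $a=a_\eta$. Below, $J$ and $I$ run over the subsets of $\{1,\dots,n-1\}$ of sizes $m$ and $m-1$. Define

$$
R=\min_{a^\top v=1}\sum_J\|X_Jv\|,\qquad\rho_I=\min_{a^\top v=1}\|X_Iv\|,\qquad F(\lambda)=\sum_I(\lambda^2+\rho_I^2)^{1/2}.
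$$

Every $J$ contains $p$ regular rows. So $R$ is moderate, and a minimizing vector $v^*$ has moderate norm. Also $\rho_I=O^*(1)$.

The leverage of row $0$ in $I\cup\{0\}$ is

$$
h_I=\max_v\frac{(x_0^\top v)^2}{\|X_Iv\|^2+(x_0^\top v)^2}=\frac{\lambda^2}{\lambda^2+\rho_I^2}.
$$

Consequently

$$
\mathcal L(b)=\sum_J\|X_Jb\|+\sum_I\big\{h_I-2\lambda a^\top b+\|X_{I\cup\{0\}}b\|^2\big\}^{1/2}. \tag{11}
$$

The second sum is convex, with gradient $-F(\lambda)a$ at zero. The first is at least $R|a^\top b|$ and is positive for $b\ne0$. Hence $\hat\beta_n=0$ if $F(\lambda)<R$.

Conversely, let $\lambda$ be moderate and $F(\lambda)\ge R+\gamma$. Concavity of the square root gives, for $t>0$,

$$
\mathcal L(tv^*)-\mathcal L(0)\le-\gamma t+O^*(t^2).
$$

Since $\mathcal L$ has a moderate Lipschitz constant, every minimizer has norm at least a moderate multiple of $\gamma^2$.

Each $I$ lies in $n-m$ of the sets $J$, and $\|X_Jv\|\ge m^{-1}\sum_{I\subset J}\|X_Iv\|$. Thus $R\ge2F(0)$. With $N=\binom{n-1}{m-1}$ we have $N\lambda\le F(\lambda)\le F(0)+N\lambda$. So $F(\lambda)=R$ has a unique root $\lambda^*$, and it lies in $[R/(2N),R/N]$. The derivative of $F$ is moderate at every moderate $\lambda$.

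Since $\|e\|\le1$ and the regular rows have a moderate least singular value, (4) implies $\|b-\hat\beta_n\|=O^*(\epsilon)$. For a given tolerance $\gamma$, a solution of (4) with $\epsilon$ a suitable moderate multiple of $\gamma^2$ therefore certifies either $\lambda\ge\lambda^*$ or $\lambda<\lambda^*+\gamma$. Bisection thus finds $\lambda^*$ to any polynomial number of bits.

We compare the roots for $\eta=w$ and $\eta=w^{1/2}$. The number $1/R$ is the value at $a_\eta$ of a dual norm which is equivalent to the Euclidean norm up to moderate factors. The same is true of $1/\rho_I$ when $I$ contains $p$ regular rows. So these $R$ and $\rho_I$ differ by $O^*(w^{1/2})$ between the two designs.

Any other $I$ consists of all the light rows and a set $I'$ of $p-1$ regular rows. By (10), the vector $v=\pi_{I'}/(\eta-S_{I'})$ is admissible, and so

$$
\rho_I=O^*\big(w/|\eta-S_{I'}|\big).
$$

This is $O^*(w^{1/2})$ unless $S_{I'}=0$ and $\eta=w$. In that remaining case, write

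$$
a=\sum_{j\in I'}\alpha_jx(\theta_j)+\alpha_*x(\theta_{M+1}),
$$

with coefficients $O^*(1)$. Taking the inner product with $\pi_{I'}$ shows that $|\alpha_*|\le w$. Hence $a=X_I^\top\alpha$ with $\|\alpha\|=O^*(1)$. The Cauchy-Schwarz inequality gives $\rho_I\ge1/\|\alpha\|$, so $\rho_I$ is moderate.

It follows that $F(\lambda)-R$ for $\eta=w$ exceeds its value for $\eta=w^{1/2}$ by a moderate amount for each solution, up to an error $O^*(w^{1/2})$. Choose $w$ to be a sufficiently small power of $1/4$, with polynomially many bits. The two roots then differ by $O^*(w^{1/2})$ if there is no solution, and by at least a moderate amount otherwise. This decides the instance.

*(ii)* Take $k=0$, and compare $\eta=0$ with $\eta=w$. By (10), the subset $I\cup\{0\}$ is discarded exactly when $S_I=\eta$. For the others $\rho_I=0$ and $h_I=1$. So (11) holds with these subsets omitted, and

$$
\lambda^*=R\big/\#\{I:S_I\ne\eta\}.
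$$

The padding makes the denominator positive. The two values of $R$ differ by $O^*(w)$, and the two denominators differ if and only if there is a solution. The same bisection decides the instance. □

**Proof of Theorem 3(ii).** Append to the instance the lists $\{jK_0:1\le j\le2^k\}$ and $\{-jK_0:1\le j\le2^k\}$, with $K_0$ large. The number $Z$ of solutions is then zero or at least $2^k$.

Use the common design with $\lambda=1$, $\eta=\pm\zeta$ and $w=\zeta^2$. For a large moderate integer $K$, give the light rows the response zero, and put

$$
y_j=K^{pj}\quad(1\le j\le M),\qquad y_0=K^{p(M+1)},\qquad u=x(K).
$$

Since $n+1$ is a power of two, $B=\binom nm$ is odd. We study the median of the $B$ numbers $u^\top b_{(J)}$, where $J$ now runs over all $m$-subsets.

Let $J^\circ$ be $J$ with its light rows removed. Call $J$ *critical* if $J^\circ=I\cup\{0\}$ with $|I|=p-1$ and $S_I=0$. There are $Z$ critical sets. They all contain row $0$, so $Z<B/4$.

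If $J$ is not critical, then at $\eta=0$ the matrix $X_{J^\circ}$ is an integer matrix of rank $p$. With $X_{J^\circ}^+$ its pseudoinverse at $\eta=0$,

$$
u^\top b_{(J)}=\chi(J^\circ)+O^*(\zeta),\qquad\chi(J^\circ)=u^\top X_{J^\circ}^+Y_{J^\circ}.
$$

Extend $X_{J^\circ}^+$ by zero columns. Its nonzero columns are exactly those in $J^\circ$, so different sets $J^\circ$ give different matrices. The entries of this matrix are the coefficients of $\chi(J^\circ)$ as a polynomial in $K$. They are rationals of polynomial length that do not depend on $K$. Hence a sufficiently large moderate $K$ makes the values $\chi(J^\circ)$ distinct, with moderate gaps. Each value is shared by at most $2^k$ sets $J$.

If $J$ is critical, let $b'$ be the coefficient vector of the polynomial of degree at most $p-2$ that interpolates the responses in $I$. By (10), the exact fit to $J^\circ$ is

$$
b^\circ=b'+\eta^{-1}(y_0-b'_{p-1})\,\pi_I .
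$$

For large moderate $K$, both $y_0-b'_{p-1}$ and $u^\top\pi_I=\prod_I(K-\theta_j)$ are at least one. We fix such a $K$. Since $\|X_{J^\circ}^{-1}\|$ and $\|b^\circ\|$ are $O^*(\zeta^{-1})$, the light rows change the fit by $O^*(\zeta^{-2}w^2\zeta^{-1})=O^*(\zeta)$. Therefore

$$
\operatorname{sign}(\eta)\,u^\top b_{(J)}\ge\zeta^{-1}-O^*(1).
$$

For small $\zeta$, the critical values thus lie above all the others when $\eta=\zeta$, and below them when $\eta=-\zeta$. The two medians are the noncritical values of ranks $(B+1)/2$ and $(B+1)/2-Z$. They differ by $O^*(\zeta)$ if $Z=0$, and by at least a moderate amount if $Z\ge2^k$. Fix $\zeta$, with polynomially many bits, small enough to separate these cases.

Finally replace $X$ by $XG^{-1}$, where $Gb=(u^\top b,\nu b_2,\dots,\nu b_p)^\top$ and $\nu>0$. The map $G$ is invertible because $u_1=1$. Assumption 1 is preserved, and the fits become $Gb_{(J)}$. By Lemma 4, the first coordinate of every spatial median is within $B\nu\max_J\|b_{(J)}\|$ of the median of the $u^\top b_{(J)}$. For sufficiently small $\nu$ and $\epsilon$ with polynomially many bits, solutions of (4) for the two designs therefore decide the instance. □

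## References

[1] Bernholt, T. (2005). Robust estimators are hard to compute. Technical Report 52/2005, SFB 475, Universität Dortmund.

[2] Beylkin, G. and Monzón, L. (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* **28**, 131–149.

[3] Chen, X.-H., Dempster, A.P. and Liu, J.S. (1994). Weighted finite population sampling to maximize entropy. *Biometrika* **81**, 457–469.

[4] Christidis, A. and Salibian-Barrera, M. (2026). Fast robust regression via orthogonal block updates. arXiv:2606.26611.

[5] Cohen, M.B., Lee, Y.T., Miller, G., Pachocki, J. and Sidford, A. (2016). Geometric median in nearly linear time. *Proc. 48th ACM Symp. Theory of Computing*, 9–21.

[6] Cole, R., Salowe, J.S., Steiger, W.L. and Szemerédi, E. (1989). An optimal-time algorithm for slope selection. *SIAM J. Comput.* **18**, 792–810.

[7] Erickson, J. (1999). New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* **28**, 1198–1214.

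[8] Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[9] Haase, C. and Kiefer, S. (2016). The complexity of the $K$th largest subset problem and related problems. *Inform. Process. Lett.* **116**, 111–115.

[10] Johnson, D.B. and Kashdan, S.D. (1978). Lower bounds for selection in $X+Y$ and other multisets. *J. ACM* **25**, 556–570.

[11] Khachiyan, L. (1995). On the complexity of approximating extremal determinants in matrices. *J. Complexity* **11**, 138–153.

[12] Lee, Y.T., Sidford, A. and Wong, S.C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. 56th IEEE Symp. Foundations of Computer Science*, 1049–1065.

[13] Li, F., Peng, H. and Tan, F. (2009). The asymptotics of the Mahalanobis depth-based Theil-Sen estimators in multiple linear models. Manuscript.

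[14] Mount, D.M. and Netanyahu, N.S. (1994). Computationally efficient algorithms for high-dimensional robust estimators. *CVGIP: Graphical Models and Image Processing* **56**, 289–303.

[15] Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *Proc. 21st ACM-SIAM Symp. Discrete Algorithms*, 1065–1075.

[16] Sen, P.K. (1968). Estimates of the regression coefficient based on Kendall's tau. *J. Amer. Statist. Assoc.* **63**, 1379–1389.

[17] Simon, J. (1977). On the difference between one and many. *Automata, Languages and Programming*, Lecture Notes in Computer Science **52**, 480–491.

[18] Theil, H. (1950). A rank-invariant method of linear and polynomial regression analysis, I. *Proc. Kon. Ned. Akad. v. Wetensch.* **A53**, 386–392.

[19] Vaidya, P.M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Programming* **73**, 291–341.

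[20] Wang, X., Dang, X., Peng, H. and Zhang, H. (2009). The Theil-Sen estimators in multiple linear regression models. Manuscript.

[21] Zhou, W. and Serfling, R. (2008). Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. *J. Statist. Plann. Inference* **138**, 1660–1678.
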